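# ON LOCAL MINIMIZERS OF THE SPECTRAL RADIUS FOR GENERIC DATA: EXACT THRESHOLDS FOR AFFINE FAMILIES AND FIXED-ORDER FEEDBACK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a real nonsymmetric matrix depend affinely on real parameters. We determine, for two classes of such families, the dimensions in which generic data rule out every local minimizer of the spectral radius at which the matrix is not nilpotent. For unstructured $n\times n$ families with $m\ge1$ parameters, the condition is $m\ge n(n+1)/2$. For a plant with $n\ge3$ states, $p$ inputs and $q\ge p$ outputs, controlled by a compensator of order $k$, it is
$$n<p+q+k+(q-p)\lceil k/p\rceil .$$
Whenever the relevant condition fails, there is an open set of problems that have an unstable local minimizer although they can be stabilized. The same thresholds govern the existence of local minimizers of the spectral abscissa. No assumption is made on the Jordan structure at a minimizer or on the minimality of the compensator. The proofs use a finiteness property of dual matrices and an explicit trace function whose Hessian, at a matrix with one Jordan block, is positive definite on all upper triangular matrices.

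**Key words.** spectral radius, spectral abscissa, local minima, dual matrices, output feedback, defective eigenvalues

**AMS subject classifications.** 15A18, 90C26, 93B55, 93D15

## 1. Introduction

Let $M(x)$ be a real $N\times N$ matrix that depends affinely on a real vector $x$. Let $\varphi$ be either the spectral radius $\rho$ or the spectral abscissa $\alpha$, the largest real part of an eigenvalue. A matrix is *stable* if $\rho<1$, respectively $\alpha<0$, and *unstable* if the opposite strict inequality holds.

We call a local minimizer of $\varphi(M(x))$ a *trap*, unless $\varphi=\rho$ and $M(x)$ is nilpotent. A trap is *spurious* if $M(x)$ is unstable although some other member of the family is stable. Our question is this: in which dimensions does a generic problem have no traps? "Generic" means that the data lie outside a proper algebraic subset.

We consider two families. The first is
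$$A(x)=A_0+\sum_{j=1}^m\xi_jA_j,\qquad x=(\xi_1,\dots,\xi_m),\tag{1.1}$$
whose data are the real $n\times n$ matrices $A_0,\dots,A_m$. The second is the closed-loop matrix
$$M(K)=\begin{bmatrix}A+BDC&BH\\ GC&F\end{bmatrix},\qquad K=\begin{bmatrix}D&H\\ G&F\end{bmatrix}.\tag{1.2}$$
Here the data are the plant $(A,B,C)$, of sizes $n\times n$, $n\times p$ and $q\times n$. The variable is the compensator $K$, whose order $k\ge0$ is the size of $F$. By transposition we may assume $1\le p\le q$.

*Example* 1.1. Let
$$A(x)=\begin{bmatrix}1+\xi_1&-\xi_1-\xi_2\\ 3&1+\xi_2\end{bmatrix}.$$
With $s=(\xi_1+\xi_2)/2$ and $d=(\xi_1-\xi_2)/2$, the eigenvalues are $1+s\pm\sqrt{d^2-6s}$. The origin is a strict local minimizer of $\alpha$, with value 1. However, $\alpha\to-\infty$ when $d=0$ and $s\to-\infty$. Every nearby family therefore has a spurious trap. With a third parameter, a generic $2\times2$ family has no trap at all.

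In general, Theorem 4.1 shows that a generic family (1.1) has no traps exactly when $m\ge n(n+1)/2$. Our main result concerns (1.2). Put
$$\nu=p+q+k+(q-p)\lceil k/p\rceil .\tag{1.3}$$
If $n<\nu$, a generic plant has no traps (Theorem 5.5). If $n\ge\nu$ and $n\ge3$, an open set of plants has spurious traps (Theorem 6.1). Equivalently, write $n=aq+b\ge3$ with $0\le b<q$. The least order that generically excludes traps is then
$$k_*=\max\{0,\ (a-2)p+\min(b,p)+1\}.\tag{1.4}$$

The classical results on pole assignment concern the existence of a good compensator, rather than local minimizers. Kimura (1975) showed that almost all spectra can be assigned to a minimal plant with $B$ and $C$ of full rank if $n<p+q+k$. For generic plants, all spectra can be assigned if $n\le(k+1)q$ (Brasch and Pearson (1970)) or if $n<pq$ (Wang (1992)); see also Rosenthal and Wang (1996). The condition $n<\nu$ agrees with that of Brasch and Pearson when $p=1$, and with Kimura's when $k=0$ or $p=q$. In general it differs from both. For fixed $p,q$ and large $n$, we have $k_*\sim pn/q$, which is $p$ times the Brasch–Pearson order.

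*Example* 1.2. Let $n=100$, $p=2$, $q=10$. The Brasch–Pearson order is 9 and Kimura's is 89. Spurious traps occur for an open set of plants at every order up to 16, and a generic plant has no traps from order 17 on.

Our starting point is the paper of Overton and Womersley (1988). They tested optimality in (1.1) by means of dual matrices, using the manifolds of Arnold (1971). They pointed out that there may be several local minima, and they left the defective case open. Burke and Overton (2001) developed the variational analysis of $\alpha$, including the commutation property that appears in Lemma 2.1. Burke, Lewis, and Overton (2001a), (2001b) showed that minimizers with nontrivial Jordan blocks can persist under perturbation. Henrion and Overton (2006) certified such a local minimizer for a fixed-order compensator. These papers analyze a given minimizer, whereas we ask when there can be one.

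Related results are known for other problems. Zheng and Tang (2026) exclude spurious local minima of the full-order LQG cost. For low-rank semidefinite programming, a generic threshold was found by Boumal, Voroninski, and Bandeira (2020) and shown to be nearly sharp by Waldspurger and Waters (2020). Static output feedback stabilization is NP-hard in general (Löfberg (2026)).

In § 2 we prove a finiteness property of dual matrices. In § 3 we derive the second-order condition behind all of our examples. Section 4 treats (1.1). Sections 5 and 6 treat (1.2) on the two sides of the threshold.

## 2. Dual matrices for generic data

When $\varphi=\rho$, we consider only matrices that are not nilpotent. An eigenvalue of $M$ is *active* if its modulus, respectively its real part, equals $\varphi(M)$. Write $\mathbb R^N=V_{\rm ac}\oplus V_{\rm in}$ for the decomposition into active and inactive spectral subspaces. Put $E=M/\rho(M)$ if $\varphi=\rho$, and $E=I$ if $\varphi=\alpha$. Then $\varphi(M+tE)=\varphi(M)+t$ for small $t$.

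We shall often use the following observation. A point sufficiently near a trap, at which $\varphi$ is no larger, is itself a trap with the same value.

The *type* of $M$ lists the Jordan block sizes of each distinct active eigenvalue and records which of these eigenvalues are real. There are finitely many types, and the matrices of one type form a semialgebraic set $\Sigma$. Matrices near $M\in\Sigma$ can be smoothly block diagonalized, with one block for each active eigenvalue of $M$ and one for all the others. Such a matrix lies in $\Sigma$ exactly when each active block keeps a single eigenvalue with the same Jordan structure, and these eigenvalues have equal moduli, respectively equal real parts. Hence $\Sigma$ is a submanifold (see Arnold (1971)), $\varphi$ is smooth on it, and $E$ is tangent to it. Let $\Sigma_0\subset\Sigma$ be the level set of $\varphi$ through $M$.

We call a real matrix $U$ a *dual matrix* at $x$ if $\operatorname{tr}(UZ)=0$ whenever $Z$ is a partial derivative of $M(x)$ or is tangent to $\Sigma_0$ at $M(x)$. With $\tau=\operatorname{tr}(UE)$, we then have
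$$\operatorname{tr}(UZ)=\tau\,d\varphi(Z)\quad\text{for all $Z$ tangent to }\Sigma.\tag{2.1}$$
We say that $U$ is *normalized* if $\tau=1$.

LEMMA 2.1. *Every trap has a nonzero dual matrix. Every dual matrix commutes with $M$ and vanishes on $V_{\rm in}$.*

*Proof.* If there is no nonzero dual matrix, the map $(x',M')\mapsto M(x')-M'$, with $M'\in\Sigma_0$, is a submersion at $(x,M)$. The equation $M(x')=M'+tE(M')$ then has solutions near $(x,M)$ for all small $t$. Taking $t<0$ shows that $x$ is not a trap.

All commutators $SM-MS$ are tangent to $\Sigma_0$, so $UM=MU$. If $P$ is the spectral projector onto $V_{\rm in}$, all matrices $PZP$ are also tangent. Hence $UP=PUP=0$. □

Now let $M(\pi,x)$ be polynomial in $x$ and in the data $\pi\in\mathbb R^d$. The *sensitivity* of a dual matrix is the vector $g$ with components $g_j=\operatorname{tr}(U\,\partial M/\partial\pi_j)$. The next lemma uses a Sard argument of a kind familiar in semialgebraic optimization; compare Drusvyatskiy, Ioffe, and Lewis (2016).

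LEMMA 2.2. *For generic $\pi$ the following hold.*

(i) *Every dual matrix with $\tau=0$ has sensitivity zero.*

(ii) *The sensitivities of all normalized dual matrices, at all points $x$, form a finite set.*

*Proof.* Fix a type $\Sigma$ and a value $\tau\in\{0,1\}$. Consider the triples $(\pi,x,U)$ such that $M(\pi,x)\in\Sigma$ and $U$ is a dual matrix with this value of $\tau$. They form a semialgebraic set. Partition it into finitely many smooth semialgebraic manifolds, on each of which the projection to $\pi$ has constant rank (Bochnak, Coste, and Roy (1998, Chap. 9)). The pieces of rank less than $d$ project into a proper algebraic set, which we discard.

On a remaining piece we may use local coordinates $(\pi,w)$. Since $U$ annihilates the derivatives with respect to $x$, equation (2.1) gives
$$\tau\,d\varphi=\operatorname{tr}(U\,dM)=g\cdot d\pi .$$
If $\tau=0$, then $g=0$. If $\tau=1$, then $\varphi$ is locally a function of $\pi$ alone, and $g$ is its gradient. Thus $g$ is locally constant on each fiber of the projection. A fiber has finitely many connected components. □

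## 3. A second-order condition at a Jordan block

Let $J$ be the lower shift on $\mathbb R^N$, so that $Je_j=e_{j+1}$ for $j<N$ and $Je_N=0$. Put $\mu=N+1$ and $\gamma=N/\mu$, and define
$$X=I+J,\qquad M_0=X^{\mu},\qquad U_\varepsilon=I+\varepsilon X^N=I+\varepsilon M_0^{\gamma}.$$
The matrix $M_0$ has a single Jordan block, with eigenvalue 1. For $\lambda$ near 1 let $f(\lambda)=\lambda^{1+\gamma}/(1+\gamma)$, and set
$$Q(Z)=\frac{d^2}{dt^2}\operatorname{tr}f(M_0+tZ)\Big|_{t=0}.$$

LEMMA 3.1. *The form $Q$ is positive definite on the real upper triangular matrices.*

*Proof.* We have $Q(Z)=\operatorname{tr}(ZY)$, where $Y$ is the derivative of $(M_0+tZ)^\gamma$ at zero. Put $X_t=(M_0+tZ)^{1/\mu}$ and differentiate $X_t^\mu$ and $X_t^{\mu-1}$. This gives $Y=L(s_1,s_2)Z$, where $s_1$ and $s_2$ act as left and right multiplication by $X$, and
$$L(s_1,s_2)=\frac{s_1^{\mu-1}-s_2^{\mu-1}}{s_1^{\mu}-s_2^{\mu}},$$
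with the common factor $s_1-s_2$ cancelled. If $\zeta\ne1$ is a $\mu$th root of unity, the residue at $s_1=\zeta s_2$ is $(1-\zeta)/\mu$. Hence
$$L(s_1,s_2)=\frac2\mu\sum_{j=1}^{N}\frac{\operatorname{Re}a_j}{a_js_1+\bar a_js_2},\qquad a_j=\mathrm i\,e^{-\pi\mathrm ij/\mu}.\tag{3.1}$$
Note that $|a_j|=1$ and $\operatorname{Re}a_j>0$.

Fix $a=a_j$, and let $\sigma=\mathrm i\theta/a-1$ for real $\theta$. The solution of $aXS+\bar aSX=Z$ is
$$S=\frac1{2\pi}\int_{\mathbb R}(aX-\mathrm i\theta)^{-1}Z(\bar aX+\mathrm i\theta)^{-1}d\theta=\frac1{2\pi}\int_{\mathbb R}(\sigma-J)^{-1}Z(\bar\sigma-J)^{-1}d\theta .$$
Therefore
$$\operatorname{tr}(ZS)=\frac1{2\pi}\sum_{k\le j,\ i\le l}Z_{ij}Z_{kl}\int_{\mathbb R}\sigma^{k-j-1}\bar\sigma^{\,i-l-1}\,d\theta .\tag{3.2}$$

Let $Z$ be upper triangular, so that only terms with $i\le j$ and $k\le l$ occur. The two exponents in (3.2) then add up to at most $-2$. If $k>j$ or $i>l$, one exponent is nonnegative. The integrand is then a rational function of $\theta$ that is $O(\theta^{-2})$ and has just one pole, so its integral is zero. We may therefore drop the restrictions in (3.2), which gives
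$$\operatorname{tr}(ZS)=\frac1{2\pi}\int_{\mathbb R}\Big|\sum_{k\le l}Z_{kl}\,\sigma^{k-1}\bar\sigma^{\,N-l}\Big|^2\frac{d\theta}{|\sigma|^{2N}} .$$

By (3.1), $Q(Z)\ge0$. If $Q(Z)=0$, the sum inside the modulus vanishes on $N$ distinct lines in the $\sigma$-plane. It is a polynomial of degree at most $N-1$ in $\operatorname{Re}\sigma$ and $\operatorname{Im}\sigma$, so it vanishes identically. Thus $Z=0$. □

LEMMA 3.2. *There is a $\delta>0$ with the following property. For each $\varepsilon>0$, we have $\alpha(M_0+Z)>1$ for all sufficiently small real $Z\ne0$ that satisfy $\operatorname{tr}(U_\varepsilon Z)=0$ and lie within distance $\delta\|Z\|$ of the upper triangular matrices.*

*Proof.* By Lemma 3.1, we can choose $\delta$ so that $Q(Z)\ge\delta\|Z\|^2$ under the distance condition. Put $f_\varepsilon(\lambda)=\lambda+\varepsilon f(\lambda)$. Since $f_\varepsilon'(M_0)=U_\varepsilon$,
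$$\operatorname{tr}f_\varepsilon(M_0+Z)=Nf_\varepsilon(1)+\tfrac\varepsilon2Q(Z)+O(\|Z\|^3)>Nf_\varepsilon(1).$$
Because $f_\varepsilon''(1)>0$, we have $\operatorname{Re}f_\varepsilon(\lambda)\le f_\varepsilon(\operatorname{Re}\lambda)$ near 1. Also, $f_\varepsilon$ is increasing on the positive axis. The trace is therefore at most $Nf_\varepsilon(\alpha(M_0+Z))$, and the claim follows. □

For subspaces $\mathcal B$ and $\mathcal N$, define
$$\mathcal L(\mathcal B,\mathcal N)=\{Z:\ \operatorname{range}Z\subset\mathcal B,\ Z\mathcal N=0\}.$$
The next lemma will show that our local minimizers are not global.

LEMMA 3.3. *Let $N\ge3$, $1\le r<N$, $\varepsilon>0$, and $\mathcal E=\operatorname{span}(e_1,\dots,e_r)$. Some $Z\in\mathcal L(\mathcal E,U_\varepsilon\mathcal E)$ of rank one satisfies $\alpha(M_0+Z)<1$.*

*Proof.* Identify $\mathbb R^N$ with $\mathbb R[w]/(w^N)$ by $e_j=w^{j-1}$. Then $M_0$ and $U_\varepsilon$ are multiplication by $\lambda=(1+w)^\mu$ and $u=1+\varepsilon\lambda^\gamma$. Let $\omega$ extract the coefficient of $w^{N-1}$.

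Take polynomials $b,c$ with $\deg b\le r-1$ and $\deg c\le N-r-1$. The map $Zv=-b\,\omega(cu^{-1}v)$ belongs to $\mathcal L(\mathcal E,U_\varepsilon\mathcal E)$. With $R=bc$ and $\zeta=z-1$,
$$\det(zI-M_0-Z)=\zeta^N+\sum_{j=1}^Na_j\zeta^{N-j},\qquad a_j=\omega\big(Ru^{-1}(\lambda-1)^{j-1}\big).$$
The formula for $a_j$ defines a linear bijection between polynomials $R$ of degree less than $N$ and coefficient vectors. Write $u=\sum u_j(\lambda-1)^j$. The condition $\deg R\le N-2$, that is, $\omega(R)=0$, becomes
$$\sum_ju_{j-1}a_j=0.\tag{3.3}$$

Consider the polynomial $(\zeta+T)^3(\zeta+\eta)^{N-3}$. At $\eta=0$, condition (3.3) reads $3u_0T+3u_1T^2+u_2T^3=0$. This has a simple positive root, since $u_0>0>u_2$. So (3.3) can be satisfied for small $\eta>0$, with $T>0$ depending continuously on $\eta$.

At $\eta=0$, the corresponding $R$ vanishes at the origin to order exactly $N-3$. If $N$ is even, $R$ changes sign there and keeps a real root for small $\eta$. Thus $R$, regarded as a binary form of degree $N-2$, has a real linear factor. For odd $N$ this is automatic. We can therefore group its real linear and quadratic factors to write $R=bc$ with the required degrees. □

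## 4. The case of unstructured affine families

THEOREM 4.1. *Let $\varphi$ be $\rho$ or $\alpha$, and let $m\ge1$.*

(i) *A generic family* (1.1) *has finitely many traps. It has none if $m\ge n(n+1)/2$.*

(ii) *If $m<n(n+1)/2$, every family in some nonempty open set has a spurious trap.*

*Proof.* (i) The sensitivity of $U$ may be identified with $(U,\xi_1U,\dots,\xi_mU)$. By Lemmas 2.1 and 2.2(i), each trap has a normalized dual matrix. Its sensitivity determines $x$, so Lemma 2.2(ii) shows that there are finitely many traps.

Suppose that $m\ge n(n+1)/2$ and that $x$ is a trap. Put $M=A(x)$ in real Schur form, with diagonal blocks $M_j$, where the $2\times2$ blocks have nonreal eigenvalues. Let $E_j$ be the diagonal blocks of $E$. Let $\mathcal W$ consist of the block upper triangular matrices whose $1\times1$ diagonal blocks are zero and whose $2\times2$ diagonal blocks have the form $E_jS_j$, with $S_j$ symmetric and traceless.

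We have $\dim\mathcal W\ge n(n-1)/2$ and $E\notin\mathcal W$. Thus $\mathcal W+\mathbb RE$ has codimension less than $m$, and there is a $d\ne0$ with
$$\sum d_jA_j=Z+tE,\qquad Z\in\mathcal W,\quad t\le0.$$

Move from $x$ to $x+sd$ with $s>0$ small. The modulus, respectively the value, of a $1\times1$ block does not increase. A $2\times2$ block keeps nonreal eigenvalues. If $\varphi=\alpha$, its trace changes by $2st\le0$. If $\varphi=\rho$, its determinant is multiplied by
$$(1+st/\rho)^2+s^2\det S_j/\rho^2\le1 .$$
So $\varphi$ does not increase, and all these points are traps. This contradicts finiteness.

(ii) Here $n\ge2$. Use § 3 with $N=n$ and $\varepsilon=1$. The upper triangular matrices $Z$ with $\operatorname{tr}(U_1Z)=0$ form a space of dimension $n(n+1)/2-1$. It contains $A_1=2e_1e_2^T-I$. Complete $A_1$ to an independent set $A_1,\dots,A_m$ in this space, and put $A_0=I+\eta(M_0-I)$ with $\eta>0$.

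By Lemma 3.2, the origin is a strict local minimizer of $\alpha$, with value 1. Since $\rho\ge\alpha$, the same holds for $\rho$. On the other hand,
$$A_0+A_1=\eta(M_0-I)+2e_1e_2^T$$
has spectral radius less than $1/2$ when $\eta$ is small. Multiply the family by 2 if $\varphi=\rho$, or subtract $I/2$ if $\varphi=\alpha$. The origin becomes a spurious trap.

The minimum of $\varphi$ on a small sphere about the origin exceeds its value at the center. This inequality survives small changes in the data, as do the instability inside the sphere and the stability of the other point. □

## 5. Output feedback in the case $n<\nu$

Put $\ell=\lceil k/p\rceil$ and write $k=(\ell-1)p+r$, so that $1\le r\le p$. Then
$$\nu=(\ell+1)q+r.\tag{5.1}$$

We begin with two lemmas on the spaces $\mathcal L(\mathcal B,\mathcal N)$. Moving some eigenvalues by a rank-one change, while invariant subspaces protect the others, is a classical device in pole assignment; compare Davison and Wang (1975).

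LEMMA 5.1. *Let $T$ act on a real vector space with subspaces satisfying $\dim\mathcal B>\dim\mathcal N$. The characteristic polynomial of $T$ has a real irreducible factor $\chi$ with the following property. For every real polynomial $e$ with $\deg e<\deg\chi$, there are $b\in\mathcal B$ and a functional $c^T$ vanishing on $\mathcal N$ such that $c^T(z-T)^{-1}b=e(z)/\chi(z)$.*

*Proof.* Take a maximal chain of invariant subspaces $W$. The number $\dim(\mathcal B\cap W)-\dim(\mathcal N\cap W)$ increases at some step $W_-\subset W_+$. The images $\bar{\mathcal B}$ and $\bar{\mathcal N}$ of $\mathcal B\cap W_+$ and $\mathcal N\cap W_+$ in $W_+/W_-$ then satisfy $\dim\bar{\mathcal B}>\dim\bar{\mathcal N}$.

Any functional on this quotient that vanishes on $\bar{\mathcal N}$ extends to one that vanishes on $\mathcal N+W_-$. It therefore suffices to work in the quotient, whose characteristic polynomial we take as $\chi$. The quotient has dimension at most two. So either $\bar{\mathcal N}=0\ne\bar{\mathcal B}$, or $\bar{\mathcal B}$ is the whole quotient and $\bar{\mathcal N}$ is not. Thus one of $b,c$ can be fixed and nonzero while the other is arbitrary. By irreducibility every nonzero vector or functional is cyclic, so every $e$ occurs. □

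LEMMA 5.2. *Suppose that $\dim\mathcal B>\dim\mathcal N$ and that $\mathcal N$ contains no nonzero invariant subspace of $M$. Suppose that $Z=0$ is a trap of the family $M+Z$, $Z\in\mathcal L(\mathcal B,\mathcal N)$. Then there are arbitrarily small $Z$ in this space such that $\varphi(M+Z)=\varphi(M)$ and $\mathcal B$ lies in the inactive subspace of $M+Z$.*

*Proof.* Take a small open ball on which zero is a minimizer. Among the minimizers in this ball, keep those with the least $\dim V_{\rm ac}$. Among these, choose one with the least $\dim(\mathcal N\cap V_{\rm ac})$, and call its matrix $M$. The hypothesis on $\mathcal N$ still holds, because $Z\mathcal N=0$. Let $P$ be the spectral projector onto $V_{\rm ac}$, and put $\mathcal N_a=\mathcal N\cap V_{\rm ac}$ and $M_a=M|_{V_{\rm ac}}$. We claim that
$$\dim P\mathcal B\le\dim\mathcal N_a.\tag{5.2}$$

If not, apply Lemma 5.1 to $M_a$, $P\mathcal B$ and $\mathcal N_a$. Lift $b$ to $\mathcal B$, and extend $c^T$ so that it vanishes on $\mathcal N$. Then
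$$\det(z-M-tbc^T)=\det(z-M)\,\big(1-te(z)/\chi(z)-t\psi(z)\big),$$
where $\psi(z)=c^T(z-M)^{-1}(I-P)b$. One copy of each root $\lambda$ of $\chi$ moves with velocity $e(\lambda)/\chi'(\lambda)$, and all other active eigenvalues stay fixed. Choose $e$ so that this motion reduces the modulus, respectively the real part. Then either $\varphi$ or $\dim V_{\rm ac}$ decreases, a contradiction. This proves (5.2).

It remains to show that $\mathcal N_a=0$. By (5.2), $\dim(\mathcal B\cap V_{\rm in})>\dim(I-P)\mathcal N$, so Lemma 5.1 applies on $V_{\rm in}$. It gives a new factor $\chi$, with inactive roots. For each $e$, it gives $b\in\mathcal B\cap V_{\rm in}$ and $c^T$ vanishing on $V_{\rm ac}+\mathcal N$ with $c^T(z-M)^{-1}b=e/\chi$.

Let $y^T$ be any functional vanishing on $\mathcal N$. The matrix $M+tby^T$ leaves $V_{\rm in}$ invariant and induces the same map as $M$ on the quotient. For small $t$ it is therefore a minimizer, with active subspace
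$$V_{\rm ac}(t)=\{v+tSv+O(t^2):v\in V_{\rm ac}\}.$$
Here $S:V_{\rm ac}\to V_{\rm in}$ solves $SM_a-MS=by^T|_{V_{\rm ac}}$. Integrating around the active eigenvalues gives
$$S=\frac1{2\pi\mathrm i}\oint(z-M)^{-1}by^T(z-M_a)^{-1}dz,\qquad c^TS=y^Te(M_a)\chi(M_a)^{-1}.$$

By our choice of $M$, the spaces $\mathcal N\cap V_{\rm ac}(t)$ have dimension at least $\dim\mathcal N_a$. They must therefore converge to $\mathcal N_a$ as $t\to0$. Apply $c^T$ to their elements and divide by $t$. In the limit, $c^TSv=0$ for all $v\in\mathcal N_a$.

As $y$ was arbitrary, $e(M_a)\chi(M_a)^{-1}$ preserves $\mathcal N_a$. Take $e=1$, and also $e=z$ if $\chi$ is quadratic. It follows that $M_a$ preserves $\mathcal N_a$. Hence $\mathcal N_a=0$. □

We next find a large space $\mathcal L(\mathcal B,\mathcal N)$ inside (1.2), up to similarity. Suppose that $k\ge1$ and that $(F,H)$ is observable. Let $h$ be the least integer with $\bigcap_{i<h}\ker HF^i=0$, and put
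$$\mathcal B=\{(0,b):HF^ib=0,\ 0\le i\le h-2\},\qquad \mathcal N=\{(v,0):CA^iv=0,\ 0\le i\le h\}.\tag{5.3}$$
For $k=0$, put $\mathcal B=\operatorname{range}B$ and $\mathcal N=\ker C$. As in Brasch and Pearson (1970), the compensator states will stand in for derivatives of the output.

LEMMA 5.3. *For every $Z\in\mathcal L(\mathcal B,\mathcal N)$, the matrix $M(K)+Z$ is similar to a closed-loop matrix $M(K_Z)$, by a similarity that fixes $\mathcal B$. The compensator $K_Z$ is continuous in $Z$ and equals $K$ at $Z=0$. If $k\ge1$, it is observable, with the same $h$ and $\mathcal B$.*

*Proof.* The case $k=0$ is immediate. Otherwise the first block row of $Z$ is zero, and the second is $[\sum_{i=0}^h\Gamma_iCA^i,\ Z_2]$. The matrices $Z_2$ and $\Gamma_i$ have their ranges in $\mathcal B$ and can be chosen linearly in $Z$. Put $F'=F+Z_2$, and note that $HF'^i=HF^i$ for $i<h$. Define
$$S=\sum_{i=1}^h\sum_{j=0}^{i-1}F'^j\Gamma_iCA^{i-1-j}.$$
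Then
$$HS=HF^{h-1}\Gamma_hC,\qquad SA-F'S=\sum_{i=0}^h(\Gamma_iCA^i-F'^i\Gamma_iC).$$
Let $T=\begin{bmatrix}I&0\\ S&I\end{bmatrix}$. It follows that $T^{-1}(M(K)+Z)T$ has the form (1.2), with $H$ unchanged and
$$D_Z=D+HF^{h-1}\Gamma_h,\qquad F_Z=F'-SBH,\qquad G_Z=G+\sum_{i=0}^hF'^i\Gamma_i-SBD_Z .$$
Subtracting $SBH$ does not alter the spaces $\bigcap_{i\le j}\ker HF'^i$, which proves the last assertion. □

For the rest of this section the plant is generic. In particular, it is controllable and observable, Lemma 2.2 applies, and $C,CA,\dots,CA^j$ together have rank $\min(n,(j+1)q)$ for every $j$. Put $\hat B=\operatorname{diag}(B,I_k)$ and $\hat C=\operatorname{diag}(C,I_k)$. The system $(M(K),\hat B,\hat C)$ is controllable and observable for every $K$.

Partition a dual matrix as $U=\begin{bmatrix}U_1&U_2\\ U_3&U_4\end{bmatrix}$. It satisfies $\hat CU\hat B=0$, that is,
$$CU_1B=0,\qquad CU_2=0,\qquad U_3B=0,\qquad U_4=0.\tag{5.4}$$
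Its sensitivities with respect to $A$ and $B$ may be identified with
$$U_1\quad\text{and}\quad DCU_1+HU_3.\tag{5.5}$$

Any matrix that commutes with $M(K)$ and satisfies (5.4) is determined by its block $U_1$. Indeed, if $U_1=0$, commutation gives $AU_2=U_2F$ and $U_3A=FU_3$. Then $CA^jU_2=0$ and $U_3A^jB=0$ for all $j$, so $U=0$. By Lemmas 2.1 and 2.2(i), every trap therefore has a normalized dual matrix.

LEMMA 5.4. *For a generic plant of any dimensions, the compensator at a trap is observable and controllable.*

*Proof.* By transposition, it suffices to prove observability. If this fails, split off the unobservable states:
$$M=\begin{bmatrix}\bar M&0\\ \Gamma\bar C&F_0\end{bmatrix}.$$
Here $\bar M$ is the closed-loop matrix of the smaller compensator, and $\bar B,\bar C$ are its versions of $\hat B,\hat C$. The matrices $\Gamma$ and $F_0$ are free entries of $K$.

Replace $F_0$ by $(1-t)F_0$, respectively $F_0-tI$, with $t>0$ small. We obtain a trap at which the eigenvalues of $F_0$ are inactive. All nearby pairs $(\Gamma,F_0)$ then give traps. By Lemma 2.1, their normalized dual matrices have the form
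$$U=\begin{bmatrix}\bar U&0\\ R&0\end{bmatrix},\qquad \bar U\ne0 .$$
The matrix $\bar U$ commutes with $\bar M$ and satisfies $\bar C\bar U\bar B=0$, so it is determined by $U_1$. By Lemma 2.2(ii), it takes finitely many values. For each value, the rational function
$$\Phi(z)=\bar C\bar U(\bar M-z)^{-1}\bar B$$
is not identically zero, by controllability and observability.

We also have $R\bar B=0$ and $R\bar M-F_0R=\Gamma\bar C\bar U$. Let $y^T$ be a left eigenvector of $F_0$ whose eigenvalue $\lambda$ is not an eigenvalue of $\bar M$. The two equations give
$$y^T\Gamma\,\Phi(\lambda)=0 .$$
We can choose $F_0$ so that $\lambda$ avoids the spectrum of $\bar M$ and the zeros of all the finitely many functions $\Phi$. We can then choose $\Gamma$ so that this equation fails for all of them, a contradiction. □

THEOREM 5.5. *Let $p\le q$ and $n<\nu$. For a generic plant, every local minimizer of $\rho(M(K))$ over compensators of order $k$ makes $M(K)$ nilpotent, and $\alpha(M(K))$ has no local minimizer.*

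*Proof.* Suppose that $K$ is a trap. If $k=0$, then $n<p+q$ gives $\dim\mathcal B>\dim\mathcal N$. Lemma 5.2 places the range of $B$ in a proper invariant subspace of a closed-loop matrix, contrary to controllability.

Let $k\ge1$. By Lemma 5.4, the spaces (5.3) are defined. They satisfy
$$1\le\dim\mathcal B\le p,\qquad k\le(h-1)p+\dim\mathcal B,\qquad \dim\mathcal N=\max\{0,\,n-(h+1)q\}.$$
Thus either $h>\ell$, or $h=\ell$ and $\dim\mathcal B\ge r$. Since $q\ge r$, both cases give $(h+1)q+\dim\mathcal B\ge\nu>n$. Hence $\dim\mathcal B>\dim\mathcal N$. Also, $\mathcal N\subset\ker\hat C$ contains no nonzero invariant subspace. By Lemmas 5.2 and 5.3, we may move to a trap at which $\mathcal B\subset V_{\rm in}$.

Fix a nonzero $\beta=(0,b)\in\mathcal B$. For small $c^T$ in the row space of $\hat C$, the matrix $M+\beta c^T$ arises by changing $F$ and $G$ only. It has the same inactive subspace and the same active eigenvalues as $M$, so it gives a trap. Choose a normalized dual matrix for each such $c$.

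There are finitely many sensitivities, and finitely many hyperplanes cannot cover a ball. So one sensitivity is shared by a set of vectors $c$ that contains an affine basis. Move the origin to one vector of this basis, with matrix $M$ and dual matrix $U$. Let $M'=M+\beta c^T$ and $U'$ correspond to another, and write $F'$ for the lower right block of $M'$.

Put $W=U'-U$. It satisfies (5.4), and (5.5) gives $W_1=0$ and $HW_3=0$. Since $U'\beta=0$, the two commutation relations give $M'W-WM=-\beta c^TU$. The second block row of this identity is
$$[\,F'W_3-W_3A,\ \ 0\,]=-b\,c^TU.\tag{5.6}$$
Multiply successively by $HF'^i$ for $0\le i\le h-2$. These matrices annihilate $b$, so $HF'^iW_3=0$ for all $i<h$. Since $HF'^i=HF^i$ for these $i$, we get $W_3=0$. Then (5.6) gives $c^TU=0$.

This holds for a basis of the row space of $\hat C$, so $\hat CU=0$. Commutation and observability now give $U=0$, which contradicts the normalization. □

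## 6. Output feedback in the case $n\ge\nu$

THEOREM 6.1. *Let $p\le q$ and $n\ge\max(\nu,3)$, and let $\varphi$ be $\rho$ or $\alpha$. There is a nonempty open set of plants, each of which has a spurious trap among the compensators of order $k$.*

*Proof.* Until step (E), assume that $n=\nu$ and $N=n+k\ge3$.

(A) *Construction of the plant.* Put $\kappa_j=\ell$ for $j\le r$, and $\kappa_j=\ell-1$ for $r<j\le q$. Take vectors $b_1,\dots,b_p$ and $d_{p+1},\dots,d_q$ in $\mathbb R^N$, and put $d_j=U_\varepsilon b_j$ for $j\le p$. Consider the two lists
$$M_0^id_j\quad(j\le q,\ 0\le i\le\kappa_j+1),\qquad\qquad M_0^ib_j\quad(j\le p,\ 0\le i<\kappa_j).\tag{6.1}$$
By (5.1), they contain $n$ and $k$ vectors, respectively.

We claim that the determinant of these $N$ vectors is a nonzero polynomial in $\varepsilon$ and the free vectors. Its coefficient of highest possible degree in $\varepsilon$ is obtained by replacing $U_\varepsilon$ with $X^N$. Use the identification of Lemma 3.3. The vectors with index $j$ are then the $j$th free vector multiplied by some number $n_j$ of distinct powers of $1+w$. By the Vandermonde determinant, these powers are independent modulo $w^{n_j}$. Taking the $j$th free vector to be $w^{n_1+\dots+n_{j-1}}$ gives a nonsingular block triangular matrix. This proves the claim.

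Choose a small $\varepsilon>0$ for which the determinant is not identically zero. Then choose the free vectors so that (6.1) is a basis and each $b_j$ is close to $e_j$. If $\varepsilon$, and then the distances $\|b_j-e_j\|$, are small enough, the following hold.

(a) We have $\alpha(M_0+Z)>1$ for all small $Z\ne0$ such that $ZU_\varepsilon$ is strictly upper triangular in the basis $b_1,\dots,b_p,e_{p+1},\dots,e_N$. This follows from Lemma 3.2.

(b) Some $Z\in\mathcal L(\operatorname{span}(b_1,\dots,b_r),\operatorname{span}(d_1,\dots,d_r))$ has $\alpha(M_0+Z)<1$. This follows from Lemma 3.3 and continuity.

Take the first list in (6.1) as the basis of the plant space, and the second as the basis of the compensator space. Let $C$ read off the coefficients of the vectors $M_0^{\kappa_j+1}d_j$. Let $H$ read off those of the vectors $M_0^{\kappa_j-1}b_j$, with a zero row if $\kappa_j=0$. Let the $j$th column of $B$ be the plant component of $M_0^{\kappa_j}b_j$. In this basis,
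$$M_0=\begin{bmatrix}A&BH\\ GC&F\end{bmatrix}=M(K_0)$$
for suitable $A$, $F$ and $G$, with $D=0$.

The matrix $C$ is onto. The vectors $M_0^ib_j$ with $i\le\kappa_j$ are independent, because their images under $U_\varepsilon$ occur in (6.1). Hence $B$ is injective.

For $0\le t\le\ell$, define
$$\mathcal X_t=\operatorname{span}\{M_0^ib_j:0\le i\le\kappa_j-t\},\qquad \mathcal Y_t=\operatorname{span}\{M_0^id_j:0\le i\le\kappa_j-t\}.$$
Then $\mathcal X_0=\operatorname{range}\hat B$ and $\mathcal Y_0=\ker\hat C$. If $k\ge1$, then $\mathcal X_1$ is the compensator space.

The matrices $A$ and $F$ shift each chain in (6.1) forward until its last vector, which is the one read by $C$ or $H$. So, for $k\ge1$, the pair $(F,H)$ is observable with $h=\ell$. For every $k$, the spaces of Lemma 5.3 are $\mathcal B=\mathcal X_\ell$ and $\mathcal N=\mathcal Y_\ell$. By (b) and that lemma, some compensator $K_1$ satisfies
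$$\alpha(M(K_1))<1.\tag{6.2}$$

(B) *Reduction to triangular perturbations.* Let $K$ be near $K_0$. Then $M(K)=M_0+Z$ with $Z\in\mathcal L(\mathcal X_0,\mathcal Y_0)$. Put $\mathcal P=\operatorname{span}(b_1,\dots,b_p)$. For $t<\ell$ we have
$$\mathcal X_t=M_0\mathcal X_{t+1}+\mathcal P,\qquad M_0\mathcal Y_{t+1}\subset\mathcal Y_t .$$

Suppose that $t<\ell$ and that $Z\in\mathcal L(\mathcal X_t,\mathcal Y_t)$ is small. Then $M_0+Z$ maps $\mathcal X_{t+1}$ onto $\mathcal X_t/\mathcal P$, with a uniformly bounded right inverse. So there is an $S\in\mathcal L(\mathcal X_{t+1},\mathcal Y_t)$, of size $O(\|Z\|)$, such that
$$Z'=Z+(M_0+Z)S\in\mathcal L(\mathcal P,\mathcal Y_t).$$
We obtain
$$(I+S)^{-1}(M_0+Z)(I+S)=M_0+\tilde Z,\qquad \tilde Z=(I+S)^{-1}(Z'-SM_0).$$
The matrix $\tilde Z$ annihilates $\mathcal Y_{t+1}$, maps $\mathcal Y_t$ into $\mathcal X_{t+1}$, and has range in $\mathcal P+\mathcal X_{t+1}$. If $t+1<\ell$, then $\mathcal P\subset\mathcal X_{t+1}$, and we can repeat the step.

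After $\ell$ steps we have
$$T^{-1}M(K)T=M_0+\tilde Z,$$
where $T-I$ and $\tilde Z$ are $O(\|K-K_0\|)$, and $T-I$ has range in the compensator space. (For $\ell=0$, take $T=I$.) The final $\tilde Z$ has range in $\mathcal P$, annihilates $d_1,\dots,d_r$, and maps $d_{r+1},\dots,d_p$ into $\operatorname{span}(b_1,\dots,b_r)$. Thus (a) applies. We conclude that $\alpha(M(K))\ge1$, with equality only if $\tilde Z=0$.

(C) *The case of equality.* Suppose that $\tilde Z=0$. If $k=0$, then $K=K_0$. Otherwise, change the coordinates of the compensator $K$ by the lower right block of $T$, which is near the identity. We may then assume that $T=\begin{bmatrix}I&0\\ S&I\end{bmatrix}$.

Compare blocks in $M(K)T=TM_0$, using the injectivity of $B$. The compensator $K$ has output matrix $H$ and state matrix $F+SBH$, and
$$HSv=0,\qquad SAv=FSv\qquad\text{for }v\in\ker C.$$
Now $A^id_j\in\ker C$ for $i\le\kappa_j$. Hence $SA^id_j=F^iSd_j$ for $i\le\kappa_j+1$, and $HF^iSd_j=0$ for $i\le\kappa_j$. Since $\kappa_j\ge\ell-1$, observability gives $Sd_j=0$. So $S$ vanishes on the basis of the plant space, and $K=K_0$.

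Thus equality holds only when $K$ is obtained from $K_0$ by a change of compensator coordinates near the identity.

(D) *Persistence.* Since $(F,H)$ is observable, no nontrivial change of coordinates fixes $K_0$. Let $\mathcal D$ be a small closed disc centered at $K_0$, in an affine subspace complementary to the tangent space of the orbit of $K_0$. By the inverse function theorem, $\mathcal D$ and the coordinate changes near the identity give product coordinates near $K_0$. By (B) and (C), $K_0$ is the unique minimizer of $\alpha$ on $\mathcal D$.

A substitution $M\mapsto\sigma I+\eta M$ with $\eta>0$ takes a family (1.2) to another such family. If $\varphi=\alpha$, subtract a multiple of $I$ so that $M(K_0)$ is unstable and $M(K_1)$ is stable. This is possible by (6.2). If $\varphi=\rho$, replace $M$ by $\sigma(I+\eta(M-I))$. Take $\eta>0$ small, and then $\sigma>1$ near 1, so that $M(K_1)$ is stable. Since $\rho\ge\alpha$, with equality at $K_0$, the point $K_0$ is the unique minimizer of $\rho$ on $\mathcal D$, and its value is $\sigma$.

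For all nearby plants, $K_1$ is still stabilizing, and the minimum of $\varphi$ over $\mathcal D$ is attained at an unstable interior point. Because $\varphi$ is invariant under changes of coordinates, that point is a local minimizer among all compensators of order $k$.

(E) *The remaining dimensions.* If $n>\nu$, first append $n-\nu$ stable states that are coupled to nothing. They are inactive on $\mathcal D$, so the last paragraph of (D) applies to the enlarged plant.

Finally, $\nu+k<3$ only when $p=q=1$ and $k=0$. In this case take $Z=bc^T$ from Lemma 3.3, with $N=3$, $r=1$ and $\varepsilon$ small. For the plant $(M_0,b,c^T)$, gain 0 is a strict local minimizer of $\alpha$ by Lemma 3.2, and gain 1 gives a smaller value. Rescale as in (D), append $n-3$ stable states, and perturb. □

*Remark.* Suppose in addition that $n\le(k+1)q$ or $n<pq$. By the theorems of Brasch and Pearson and of Wang, a generic plant in the open set of Theorem 6.1 then admits a nilpotent closed-loop matrix. For $\varphi=\rho$, its global minimum is zero, while one of its local minima exceeds 1.

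Two questions remain. The absence of traps does not prevent a descent method from producing unbounded gains, so Theorem 5.5 is not by itself a convergence theorem. Also, we have not estimated the size of the open sets in Theorems 4.1 and 6.1, and we do not know how often a random problem falls in them.
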